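# Event-Triggered Synchronization without a Dwell Time: The Worst-Case Transmission Rate Is Exponential in the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Cao, De Persis and Hendrickx synchronize linear networks with a triggering rule that combines a relative threshold $\rho$ and a dwell time. This paper asks how often the nodes transmit when the dwell time is removed. Consider an undirected network of $N$ nodes with $\rho\lambda_N<1$, where $\lambda_N$ is the largest Laplacian eigenvalue. We show that, from any initial state, every time window of an explicit length contains fewer than $2^N$ transmission instants. Exponential growth does occur. For single integrators and any $\rho$ below an absolute constant, we construct graphs of degree at most eight, with weights close to one, and initial states with nonzero estimation errors, for which some nodes transmit forever at a rate of order $2^{N/8}/\rho$. For a class of higher-order nodes and thresholds sufficiently small in terms of $N$, exponentially many transmissions also occur on a finite interval with unit weights and zero initial errors, from an open set of initial states.

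## 1 Introduction

Event-triggered control is meant to save messages. A node stays silent until the information that its neighbours hold about it has become too inaccurate. For a single feedback loop, comparing the error with a multiple of the state gives both stability and a positive time between events (Tabuada, 2007). In a network, each node compares its error with a local signal, and a neighbour's message can suddenly make that signal small. A positive minimum inter-event time is then lost in general (Borgers and Heemels, 2014; Nowzari et al., 2019).

For single integrators, Dimarogonas et al. (2012) showed that at least one node always has a positive next inter-event time. Garcia et al. (2013) used a threshold computed from broadcast states only. Zeno behaviour, meaning infinitely many events in finite time, is commonly excluded by adding something to the rule. Examples are a time-dependent threshold (Seyboth et al., 2013), a second trigger that forces rebroadcasts (Nowzari and Cortés, 2016), and a dynamic variable (Berneburg and Nowzari, 2021).

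For general linear nodes, Liu et al. (2017) introduced a scheme with only two estimators per node. One follows the node itself, and the other follows the sum of its neighbours. The threshold is proportional to the resulting aggregate disagreement, and a dwell time is imposed as in Tallapragada and Chopra (2014). In their simulation, every inter-event time exceeds the dwell time. This raises the question of what the dwell time protects against. How many messages can the threshold alone generate?

We answer this question up to the constant in the exponent.

1. For arbitrary linear nodes and $\rho\lambda_N<1$, the rule without a dwell time has an *average* dwell time in the sense of Hespanha and Morse (1999). The bound is uniform in the initial state and exponential in $N$ (Theorem 1).
2. An exponential rate can be sustained forever. This holds for single integrators on bounded-degree graphs with nearly equal weights, from specially chosen initial states, with a threshold independent of $N$ (Theorem 2).
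3. Exponentially many transmissions also occur with the unit weights, the initialization and the oscillators used by Liu et al. This result concerns a finite interval and sufficiently small thresholds, and it holds on an open set of initial states (Theorem 3).

The lower bounds exploit the aggregation in the second estimator. Large increments from different neighbours cancel in it, and this lets a layer of eight nodes double the transmission frequency of the preceding layer.

The works above exclude accumulation of events or enforce a minimum spacing. We know of no earlier uniform count for the unmodified rule, nor of an exponential lower bound. There is an analogy with hard balls, whose collisions admit a uniform bound (Burago et al., 1998) but can be exponentially numerous (Burago and Ivanov, 2021). Those results are not used here.

## 2 Network Model and Preliminaries

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\otimes$ is the Kronecker product. Graphs are undirected and connected, with $N\ge2$ nodes and weights $a_{ij}=a_{ji}>0$ on their links. The degree of a node is its number of neighbours. The Laplacian $L=(l_{ij})$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For a node set $\mathcal A$, the vector $v_{\mathcal A}$ stacks the $v_i$ with $i\in\mathcal A$, and $L_{\mathcal A}$ is the corresponding principal submatrix.

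The network of Liu et al. (2017) is

$$
\dot x_i=Hx_i+BK\hat z_i,\qquad \dot{\hat x}_i=H\hat x_i,\qquad
\hat z_i=\sum_j a_{ij}(\hat x_j-\hat x_i), \tag{1}
$$

where $x_i\in\mathbb R^n$, $B\in\mathbb R^n$, $K\in\mathbb R^{1\times n}$ and $BK\ne0$. They write $\hat z_i$ with unit weights. *Single integrators* are the case $n=1$, $H=0$, $B=K=1$.

When node $j$ transmits, it sends $e_j=\hat x_j-x_j$ and resets $\hat x_j$ to $x_j$. Thus, between transmissions,

$$
\dot e_i=He_i-BK\hat z_i,\qquad \dot{\hat z}_i=H\hat z_i, \tag{2}
$$

and a transmission by node $j$ has the effect

$$
\hat z_i\leftarrow\hat z_i+l_{ij}e_j\quad\text{for all }i,\qquad e_j\leftarrow0. \tag{3}
$$

The event-triggering rule (ETR) with threshold $\rho>0$ and dwell time $\tau$ is

$$
t^i_{r+1}=\inf\{t\ge t^i_r+\tau\ :\ \|e_i(t)\|>\rho\|\hat z_i(t)\|\}. \tag{4}
$$

**Unless stated otherwise, $\tau=0$.**

One transmission may then cause others at the same instant, so we execute them in *batches*. A batch consists of the nodes for which the inequality in (4) holds now, or would hold at arbitrarily close later times along (2). These nodes transmit together and the test is repeated. Time advances when no such node remains. This defines a unique solution up to a possible accumulation of transmissions. It has two properties:

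- **(S1)** Node $i$ transmits only if $e_i\neq0$ and $\|e_i\|\ge\rho\|\hat z_i\|$.
- **(S2)** Between transmission instants, $\|e_i\|\le\rho\|\hat z_i\|$ for every $i$.

For (S1), note that a node with $e_i=\hat z_i=0$ keeps these values along (2). In particular, no node transmits twice at one instant.

**Definition 1.** The network is *well initialized* if $e_i(0)=0$ for all $i$. The *rate* of node $i$ along a solution is $\limsup_{t\to\infty}n_i(t)/t$, where $n_i(t)$ counts its transmissions in $[0,t]$.

A single integrator that has just transmitted, has $\hat z_i\ne0$, and receives nothing transmits again after exactly $\rho$ time units. The natural reference rate is therefore $1/\rho$.

## 3 Transmission Rates

### 3.1 An upper bound

Suppose that $\rho\lambda_N<1$, and let

$$
\mu=\|H\|+\frac{\|BK\|}{\rho(1-\rho\lambda_N)},\qquad \ell=\frac1{11\sqrt N\,\mu}.
$$

A *block* is a finite sequence of consecutive batches. Its *support* is the set of nodes that transmit in it. Its *duration* is the time from its first batch to its last.

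**Lemma 1.** *Let $\rho\lambda_N<1$. A nonempty block of duration at most $\ell$ cannot be split into two consecutive blocks with the same support.*

**Proof.** Suppose that both parts have support $\mathcal A$, and define

$$
\zeta=\hat z_{\mathcal A}+(L_{\mathcal A}\otimes I_n)e_{\mathcal A}.
$$

By (3), transmissions of nodes in $\mathcal A$ do not change $\zeta$. Hence $\zeta$ is continuous throughout the block. Between transmission instants, (S2) and $\|L_{\mathcal A}\|\le\lambda_N$ give

$$
\|\hat z_{\mathcal A}\|\le\frac{\|\zeta\|}{1-\rho\lambda_N}. \tag{5}
$$

By (2), $\dot\zeta=(I\otimes H)\zeta-(L_{\mathcal A}\otimes BK)\hat z_{\mathcal A}$. Since $\lambda_N<1/\rho$, it follows that $\|\dot\zeta\|\le\mu\|\zeta\|$. Let $\zeta^0$ be the value at the start of the block, and put $Z=\|\zeta^0\|$. As $\mathrm e^{\mu\ell}<2$, throughout the block we have

$$
\|\zeta\|\le2Z,\qquad \|\zeta-\zeta^0\|\le2\mu\ell Z. \tag{6}
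$$

After the first part, every $e_j$ with $j\in\mathcal A$ has been reset within the block. Integrate (2) from the latest reset of each node, and use (5), (6) and $\mathrm e^{\|H\|\ell}<2$. Throughout the second part this gives

$$
\|e_{\mathcal A}\|\le 2\ell\|BK\|\frac{2Z}{1-\rho\lambda_N}\le4\rho\mu\ell Z. \tag{7}
$$

Every $i\in\mathcal A$ transmits in the second part. Just before it does so, (S1) and (7) imply

$$
\|\zeta_i\|\le\frac{\|e_i\|}{\rho}+\lambda_N\|e_{\mathcal A}\|\le8\mu\ell Z.
$$

By (6), $\|\zeta_i^0\|\le10\mu\ell Z$ for every $i\in\mathcal A$. Therefore $Z\le10\sqrt N\mu\ell Z=10Z/11$, so $Z=0$. Now (7) gives $e_{\mathcal A}=0$ throughout the second part, contradicting (S1). $\square$

**Theorem 1.** *Let $\rho\lambda_N<1$. For arbitrary $x(0)$ and $\hat x(0)$, the solution of network (1) under ETR (4) with $\tau=0$ exists for all $t\ge0$. Every interval of length $\ell$ contains at most $2^N-1$ transmission instants. Consequently, each node transmits at most*

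$$
2^N\bigl(1+11\sqrt N\,\mu t\bigr)
$$

*times in any interval of length $t$.*

**Proof.** We show by induction on $k$ that a block of duration at most $\ell$, with at most $k$ nodes in its support, has at most $2^k-1$ batches. This is clear for $k=0$.

For a nonempty block, take the shortest initial part that has the full support. Deleting the last batch of this part leaves a block with smaller support. By Lemma 1, the block following this part also has smaller support. The number of batches is therefore at most

$$
(2^{k-1}-1)+1+(2^{k-1}-1)=2^k-1.
$$

Transmissions thus cannot accumulate, and the solution exists for all time. Covering an interval by windows of length $\ell$ gives the last assertion. $\square$

**Remark 1.** Lemma 1 develops the observation of Dimarogonas et al. (2012) that a node with a largest signal has to wait. The quantity $\zeta$ makes this observation applicable to every subset of nodes while the others are silent. The counting step is the familiar recursion for the ruler sequence. Only (S1) and (S2) were used, so the bound also holds if simultaneous transmissions are processed one at a time.

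**Remark 2.** Synchronization follows from the argument of Liu et al. (2017). Suppose that $H_i=H-\lambda_iBK$ is Hurwitz for $i\ge2$. Let $H_i^\top P_i+P_iH_i=-2I_n$ and $\alpha=\max_{i\ge2}\lambda_i\|P_iBK\|$. For the disagreement vector $y$ and a positive definite quadratic form $V(y)$, they show that

$$
\|\hat z\|\le\lambda_N(\|e\|+\|y\|),\qquad \dot V\le-2\|y\|^2+2\alpha\|y\|\|e\|.
$$

By (S2), $\|e\|\le\rho\lambda_N\|y\|/(1-\rho\lambda_N)$. Together with Theorem 1, this gives exponential synchronization whenever $\rho\lambda_N(1+\alpha)<1$. Their thresholds
$\rho=\delta/\bigl(\lambda_N\sqrt{2N(\alpha^2+\delta^2)}\bigr)$, $0<\delta<1$,
all satisfy this condition.

### 3.2 A sustained exponential rate

For $m\ge1$, define a graph $\mathcal G_m$ with $N=8(m+1)$ nodes

$$
(k,\sigma,p,q),\qquad 0\le k\le m,\quad \sigma\in\{1,-1\},\quad p,q\in\{0,1\}.
$$

We call $k$ the *level* and $\sigma$ the *sign*. Nodes differing only in $q$ are *partners*. Nodes differing only in $\sigma$ are *twins*. The links are as follows.

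- Each node of level $0$ is linked to its partner and its twin.
- Each node of level $k\ge1$ and sign $\sigma$ is linked to two *early parents* $(k-1,\sigma,0,\cdot)$ and two *late parents* $(k-1,-\sigma,1,\cdot)$. It is their *child*.

Every node of level less than $m$ has four children. The graph is connected and has degree at most eight.

Given $h_0>0$, let $h_k=2^{-k}h_0$. Node $i=(k,\sigma,p,q)$ will transmit at the times

$$
\mathcal T_i=h_k\Bigl(\mathbb Z+\frac14+\frac p{16}+\frac q2\Bigr). \tag{8}
$$

Table 1 lists the relevant times as seen from level $k$.

*Table 1. Transmission times in units of $h_k/16$.*

| Sender | Times |
|---|---|
| A node of level $k$ | one of $4,\ 5,\ 12,\ 13$ modulo $16$ |
| Its two early parents, alternately | $8$ modulo $16$ |
| Its two late parents, alternately | $10$ modulo $16$ |
| Its children, together | $2$ and $2.5$ modulo $4$ |

A *cycle* of a node runs from one of its transmissions to the next. If $k\ge1$, each cycle contains one message from an early parent, followed after time $h_k/8$ by one from a late parent. At every level, no message arrives in the last sixteenth of a cycle, its right endpoint excluded.

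The two parent messages will have opposite signs and nearly cancel, producing a short pulse in $\hat z_i$. During the pulse the error grows quickly, but the threshold is high. After the pulse the error lies just below the threshold, and it reaches it at the prescribed time. Two partners together supply twice as many messages as either alone, so the next level runs twice as fast.

**Theorem 2.** *There are absolute constants $\rho_0\in(0,1/64]$ and $c>0$, with $c\rho_0\le1/2$, such that the following holds for single integrators. For every $\rho\in(0,\rho_0]$ and $m\ge1$, the links of $\mathcal G_m$ can be given weights with $|a_{ij}-1|\le c\rho$, and $x(0),\hat x(0)$ can be chosen, so that under ETR (4) with $\tau=0$:*

1. *every node of level $k$ transmits periodically for all $t\ge0$, with period $2^{-k}(\rho+\rho^2/2)$;*
2. *all states converge exponentially to zero.*

**Proof.** We prescribe the estimator trajectories, solve for the weights, and then verify the ETR. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $k$, $m$ or $\rho$.

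*Step 1: the trajectories.* Take $h_0=\rho+\rho^2/2$ in (8). Set $C_0=1$ and

$$
R_k=8\Bigl(\frac1{h_k}-\frac1\rho\Bigr),\qquad C_k=\frac{C_{k-1}}{R_k}\qquad(k\ge1).
$$

For $\rho\le1/64$ and $k\ge1$,

$$
h_k/\rho\le0.51,\qquad 3\le R_kh_k\le8. \tag{9}
$$

For $i=(k,\sigma,p,q)$, put $c_i=\sigma C_k$ and

$$
\hat x_i(t)=-c_i\sum_{s\in\mathcal T_i,\ s>t}\mathrm e^{-6s}. \tag{10}
$$

This step function jumps by $c_i\mathrm e^{-6s}$ at each $s\in\mathcal T_i$.

Each node will use one weight for both early parents and one for both late parents. Fix a node $i$ of level $k$ and write $h=h_k$. The combined schedule of each parent pair is invariant under a shift by $h$. So are the schedules of node $i$ and its other neighbours. Hence

$$
\hat z_i(t+h)=\mathrm e^{-6h}\hat z_i(t). \tag{11}
$$

It follows that the functions

$$
g(u)=\frac{\hat z_i(s+u)}{c_i\mathrm e^{-6(s+h)}},\qquad E(u)=\int_0^u g(v)\,dv
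$$

do not depend on $s\in\mathcal T_i$. Define $x_i(t)=\hat x_i(s)+\int_s^t\hat z_i$ on $[s,s+h)$. Then $E$ is the error $-e_i$ on this cycle, in the same units as $g$. We require

$$
E(h)=1,\qquad g(h^-)=1/\rho. \tag{12}
$$

The first condition makes $x_i$ continuous. The second places the error on the threshold at the end of the cycle.

Let $J_r$ be the jumps of $g$ at the times $u_r\in[0,h)$, listed separately for each sender. A message from neighbour $j$ at time $u$ contributes

$$
a_{ij}\frac{c_j}{c_i}\mathrm e^{6(h-u)}.
$$

The transmission of node $i$ itself contributes $-l_{ii}\mathrm e^{6h}$ at $u=0$. We have

$$
g(u)=g(h^-)-\sum_{r:\,u_r>u}J_r, \tag{13}
$$

and $g(0^-)=\mathrm e^{6h}g(h^-)$ by (11). Therefore (12) is equivalent to

$$
\sum_rJ_r=\frac{1-\mathrm e^{6h}}\rho,\qquad \sum_ru_rJ_r=\frac h\rho-1. \tag{14}
$$

These two equations are linear in the weights.

*Step 2: the weights to the parents.* We treat the levels in the order $m,m-1,\dots,1$. Suppose that the weights from node $i$ to its children, if any, have been chosen in $[1/2,2]$. By (9), the children contribute at most eight jumps per cycle, each of size $O(h)$.

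Let $a$ and $b$ be the unknown weights to the early and late parents. If the early message arrives at $u_+$, the two parent jumps are

$$
J_+=aR_k\mathrm e^{6(h-u_+)},\qquad J_-=-bR_k\mathrm e^{6(h-u_+-h/8)}.
$$

Equations (14) become

$$
\begin{aligned}
J_++J_--2(a+b)\mathrm e^{6h}&=\eta_1,\\
u_+(J_++J_-)+\frac h8J_-&=\frac h\rho-1+\eta_2,
\end{aligned} \tag{15}
$$

where $\eta_1=O(1)$ and $\eta_2=O(h^2)$ do not depend on $a,b$.

Subtract $u_+$ times the first equation from the second, and divide the result by $-R_kh/8=h/\rho-1$. Divide the first equation by $R_k$. By (9), we obtain

$$
\left[\begin{pmatrix}1&-1\\0&1\end{pmatrix}+O(h)\right]
\begin{pmatrix}a\\b\end{pmatrix}
=\begin{pmatrix}0\\1\end{pmatrix}+O(h).
$$

For sufficiently small $\rho_0$, there is a unique solution, and $a,b=1+O(h)$. In particular $a,b\in[1/2,2]$. This interval was the only information used about the children's weights, so the constants do not grow from level to level.

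Reversing all signs preserves the graph, the schedules and the ratios $c_j/c_i$. By induction and uniqueness, twins receive the same values of $a,b$.

*Step 3: the weights within level zero.* Now $h=h_0$. Let $a'$ and $b'$ be the weights to the partner and the twin. The partner transmits at $u=h/2$ and the twin at $u=0$. The four weights to the children sum to $4+O(\rho)$, and each child jump is $O(\rho)$. Thus (14) reads

$$
\begin{aligned}
a'(\mathrm e^{3h}-\mathrm e^{6h})-2b'\mathrm e^{6h}-4&=-6+O(\rho),\\
a'\mathrm e^{3h}\,\frac h2&=\frac\rho2+O(\rho^2),
\end{aligned}
$$

with remainders independent of $a',b'$. Its unique solution satisfies $a',b'=1+O(\rho)$.

We must check that both ends of each link choose the same weight. Twins have the same equations by sign symmetry. Partners have the same children with the same weights, and the children's schedules are invariant under a shift by $h_0/2$. Partners therefore also have the same equations. This establishes (12) at every node.

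*Step 4: no node transmits early.* We show that

$$
0\le E(u)<\rho g(u)\qquad(0\le u<h), \tag{16}
$$

and that the same holds with $g(u^-)$ for $0<u<h$. By Table 1 and (13), $g=1/\rho$ on $[15h/16,h)$. Hence (16) holds there, and

$$
E(15h/16)=1-\frac h{16\rho}. \tag{17}
$$

At level zero all jumps are $O(1)$, so $\rho g=1+O(\rho)$ throughout the cycle. Thus $E$ increases. On $[0,15h/16]$ it is at most $15/16$ by (17), which gives (16).

At level $k\ge1$, the first equation of (15) gives $J_++J_-=O(1)$. Also $J_-<0$. Equation (13) therefore yields

$$
\rho g(u)=1+O(\rho)\quad(u<u_+),\qquad
\rho g(u)\ge1-O(\rho h)\quad(u\ge u_+).
$$

Again $g>0$, so $E$ increases. Before $u_+$, we have $E\le0.51+O(\rho)$ by (9), which gives (16). Between $u_+$ and $15h/16$, we have $E\le1-h/(16\rho)$ by (17). The margin $h/(16\rho)$ exceeds the term $O(\rho h)$ once $\rho$ is below an absolute constant. These estimates also cover the left limits.

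At the end of each cycle, $E$ meets the threshold with positive slope $1/\rho$. Thus ETR (4) makes node $i$ transmit exactly at the times $\mathcal T_i$. Restricting the trajectories to $t\ge0$ gives the required solution. By (10) and $0\le E\le1$, both $\hat x_i$ and $e_i$ decay at least as fast as a constant times $\mathrm e^{-6t}$. $\square$

**Corollary 1.** *Fix $0<\rho\le\rho_0$ and $N\ge16$. Consider single integrators on graphs with at most $N$ nodes, degree at most eight and weights in $[1/2,2]$. For $\tau=0$, let $\mathcal R_N$ be the supremum of the rate over these graphs, all initial values $x(0),\hat x(0)$, and all nodes. Then*

$$
2^{N/8-3}\le\rho\,\mathcal R_N\le22\sqrt N\,2^N.
$$

**Proof.** The largest Laplacian eigenvalue is at most $32$, so Theorem 1 applies with $\mu\le2/\rho$. For the lower bound, apply Theorem 2 with $m=\lfloor N/8\rfloor-1$. $\square$

### 3.3 Unit weights and well-initialized networks

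Theorem 2 needs nonzero initial errors. Indeed, well-initialized single integrators transmit only at multiples of $\rho$, because $e_i(t)=-t\hat z_i(0)$ until the first transmission and all errors are zero after it. Higher-order nodes can create the required offsets themselves.

Let $\mathcal G_m'$ be obtained from $\mathcal G_m$ by attaching one new *pendant* node to each node, with all weights equal to one. It has $N=16(m+1)$ nodes and degree at most nine.

**Theorem 3.** *Let $H$ be arbitrary, and suppose that*

$$
\vartheta:=\frac{KB}{\|K\|\|B\|}\in(0,1).
$$

*For each $m\ge1$ there is $\bar\rho>0$, depending on $m,H,B,K$, with the following property. For every $\rho\in(0,\bar\rho)$, the well-initialized network (1) on $\mathcal G_m'$, under ETR (4) with $\tau=0$, has a nonempty open set of initial states $x(0)$ from which some node transmits at least $\vartheta2^m-2$ times in $[0,\,2\rho/\|BK\|]$.*

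**Proof.** Rescale $B$ and $K$ so that $\|B\|=1$ and $BK$ is unchanged. Put $\kappa=KB$. Call the nodes of $\mathcal G_m$ *main* nodes. Assign level $k-1$ to the pendant of a main node of level $k$, and regard it as an additional parent. Pendants have no parents. We take $\rho$ small enough for Theorem 1 to apply.

*Step 1: scaling.* For a node of level $k$, set

$$
s=\kappa t/\rho,\qquad w_i=\rho^{-k}\hat z_i,\qquad \varepsilon_i=-\rho^{-k-1}e_i.
$$

The triggering inequality becomes $\|\varepsilon_i\|>\|w_i\|$, and (2) becomes

$$
\frac{dw_i}{ds}=\frac\rho\kappa Hw_i,\qquad
\frac{d\varepsilon_i}{ds}=\frac\rho\kappa H\varepsilon_i+\frac{BK}\kappa w_i. \tag{18}
$$

By (3), a transmission of node $j$ adds to $w_i$ the amount:

- $\varepsilon_j$, if $j$ is a parent of $i$;
- $-\rho l_{ij}\varepsilon_j$, if $i$ and $j$ have the same level, including $i=j$;
- $\rho^2\varepsilon_j$, if $j$ is a child of $i$.

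Setting $\rho=0$ gives a *limit system* in which only the parents affect $w_i$.

*Step 2: a solution of the limit system.* First ignore the pendants. Use schedule (8) with $h_0=1$, and put $D_0=1$ and $D_k=D_{k-1}/(8(2^k-1))$. For a node of level $k$ and sign $\sigma$, let

$$
w_i=\begin{cases}
\sigma(D_k+D_{k-1})B,&\text{between an early message and the next late message},\\
\sigma D_kB,&\text{otherwise}.
\end{cases}
$$

At level zero only the second case occurs. Since $w_i$ is parallel to $B$, we have $d\varepsilon_i/ds=w_i$. For $k\ge1$,

$$
2^{-k}D_k+2^{-k}D_{k-1}/8=D_k.
$$

Thus, at every level, $\|\varepsilon_i\|$ increases strictly from $0$ to $D_k$ during a cycle. It first reaches the threshold at the end of the cycle, when the node sends $\sigma D_kB$. These messages produce exactly the stated $w_i$ at the next level. We have therefore obtained a periodic solution.

Choose a state $(w^*,\varepsilon^*)$ on this solution at a time when no node transmits and $w_i^*\ne\varepsilon_i^*/\vartheta$ for all $i$. Only finitely many times per period are excluded. Define $\omega_i\neq0$ by

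$$
\omega_iB=w_i^*-\varepsilon_i^*/\vartheta.
$$

Now start the full limit system with all errors zero and with $w(0)=w^0$, where

$$
w_i^0=\varepsilon_i^*/\vartheta\ \text{ at main node }i,\qquad
w^0_{i'}=\omega_iK^\top/\|K\|\ \text{ at its pendant }i'.
$$

Initially, a main node has $\varepsilon_i(s)=sw_i^0$, with $w_i^0\ne0$. It remains strictly below its threshold up to $s=\vartheta<1$. Its pendant has error $\omega_iBs/\vartheta$, and so sends $\omega_iB$ at time $\vartheta$. Immediately afterwards, the main nodes are in the state $(w^*,\varepsilon^*)$. They follow the periodic solution until the pendants transmit again at $2\vartheta$.

Choose $S\in(\vartheta,2\vartheta)$ within $2^{-m}$ of $2\vartheta$ and different from all transmission times. Each node of level $m$ transmits at least $\vartheta2^m-2$ times in $[0,S]$. On this interval every node has three properties:

- **(P1)** Its transmissions and those of its parents occur at pairwise distinct times.
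- **(P2)** From time zero, or from just after one of its transmissions, up to any time before its next transmission, $\|w_i\|-\|\varepsilon_i\|$ has a positive lower bound.
- **(P3)** At each of its transmissions, $\|\varepsilon_i\|$ meets the locally constant threshold with positive slope.

*Step 3: small positive $\rho$.* Consider any sequence of solutions with $\rho\to0$, $\varepsilon(0)=0$ and $w(0)\to w^0$. We claim that each node eventually has the same number of transmissions in $[0,S]$ as in Step 2, and that their times and values converge.

Let $W_j(s)$ be the sum of the norms of the scaled errors sent by node $j$ so far, plus its current $\|\varepsilon_j\|$. This function is continuous. By (18) and the jump rules,

$$
\frac{dW_j}{ds}\le C(W_j+\|w_j\|)\quad\text{a.e.},\qquad
\|w_i\|\le C\Bigl(1+\sum_jW_j\Bigr),
$$

with $C$ uniform along the sequence. Gronwall's inequality bounds all these quantities uniformly on $[0,S]$. All terms containing a positive power of $\rho$ therefore have total effect $o(1)$. Uniformly on $[0,S]$, including between batches,

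$$
\begin{aligned}
w_i(s)&=w_i^0+\sum(\text{scaled errors received from parents so far})+o(1),\\
\varepsilon_i(s)&=\frac{BK}\kappa\int_{s'}^s w_i(v)\,dv+o(1),
\end{aligned} \tag{19}
$$

where $s'$ is the latest transmission time of node $i$, or zero if there has been none.

We prove the claim by induction on the level and, for each node, on its successive transmissions. Suppose that the parents' transmissions and the preceding transmissions of node $i$ converge. Until node $i$ transmits again, (19) shows that $\varepsilon_i$ is uniformly close to its limit counterpart, continued without reset. By (P1), $w_i(s)$ is uniformly close to a value taken by its limit counterpart at a time within $o(1)$ of $s$.

Let $s^*<S$ be the next transmission time in the limit solution, and fix a small $\eta>0$. Far enough along the sequence, (P2) excludes a transmission before $s^*-\eta$. By (P1) and (P3), the threshold would be exceeded at $s^*+\eta$ if the node had not transmitted. Hence the next transmission time converges to $s^*$, and its value converges by (19). If the limit solution has no further transmission in $[0,S]$, then (P2) eventually excludes one along the sequence. This proves the claim.

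Since the sequence was arbitrary, there are $\bar\rho>0$ and an open neighbourhood $\mathcal U$ of $w^0$ such that the transmission counts agree with Step 2 whenever $\rho<\bar\rho$, $\varepsilon(0)=0$ and $w(0)\in\mathcal U$.

Finally, twins have opposite values of $w^0$, and so do their pendants. The corresponding vectors $\hat z_i(0)$ sum to zero. As the graph is connected, $\hat z(0)=-(L\otimes I_n)x(0)$ for some $x(0)$. The initial states with $w(0)\in\mathcal U$ thus form a nonempty open set. Scaled time $2\vartheta$ corresponds to $t=2\rho/\|BK\|$, which completes the proof. $\square$

### 3.4 Comparison with a positive dwell time

A dwell time $\tau>0$ bounds every rate by $1/\tau$. It also suspends (S2), so Theorem 1 no longer applies. In fact its conclusion fails for small $\tau$.

**Proposition 1.** *Consider single integrators on a $d$-regular bipartite graph with unit weights. Let $\rho\lambda_N<1$ and $0<\tau\le1/(3d)$. For suitable initial states, errors and timers, every node transmits forever with period exactly $\tau$ under ETR (4).*

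**Proof.** Let all nodes on each side share their state and estimate. Let the two sides transmit alternately at multiples of $\tau/2$. If $v_j$ is the difference between the two estimates on $[j\tau/2,(j+1)\tau/2)$, then

$$
v_j=v_{j-1}-\Delta(v_{j-1}+v_{j-2}),\qquad \Delta=d\tau/2\le1/6.
$$

The polynomial $r^2-(1-\Delta)r+\Delta$ is positive at $0$ and nonpositive at $1/3$. Take a root $r\in(0,1/3]$, and initialize the network on the solution $v_j=r^j$.

Since $\lambda_N=2d$, we have $\rho d<1/2$. When a node's dwell time expires at $j\tau/2$,

$$
|e_i|=(1-r)v_{j-1}>\rho d\,v_{j-1}=\rho|\hat z_i|.
$$

The node therefore transmits at once, as prescribed. $\square$

**Remark 3.** The class in Corollary 1 contains the two-node graph. With a dwell time $0<\tau\le1/3$ and arbitrary initial timers, its worst-case rate is therefore exactly $1/\tau$. Such a dwell time lowers the worst-case rate if $\tau>\rho\,2^{3-N/8}$. It raises the worst-case rate if $\tau<\rho\,2^{-N}/(22\sqrt N)$.

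## 4 An Example

Consider the oscillators simulated by Liu et al. (2017):

$$
H=\begin{pmatrix}0&-0.5\\0.5&0\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\end{pmatrix},\qquad
K=\begin{pmatrix}-0.5&1\end{pmatrix}.
$$

The matrix $H-\lambda BK$ has trace $-\lambda$ and determinant $(1+\lambda)/4$, so it is Hurwitz for all $\lambda>0$. By Remark 2, these nodes synchronize without a dwell time on any connected graph once $\rho$ is small enough.

Here $\vartheta=2/\sqrt5$, so Theorem 3 applies. Take $m=20$, which gives 336 nodes. For sufficiently small $\rho$ and an open set of initial states, some node sends more than $9\times10^5$ messages by time $4\rho/\sqrt5$. Each main node of level zero sends at most one in the same interval.

For single integrators, Theorem 2 with $m=30$ gives a network of 248 nodes. Its fastest nodes send $2^{30}$ messages for every message of its slowest nodes, and they do so forever.

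These counts come from the theorems and refer to exact arithmetic. The amplitudes decrease rapidly with the level, and the open set in Theorem 3 may be very small. The results describe the worst case, and are consistent with the moderate rates seen in simulations.

## 5 Conclusion

Without a dwell time, the two-estimator triggering rule has a uniformly bounded transmission rate whenever $\rho\lambda_N<1$. For single integrators with a fixed small threshold, on graphs of degree at most eight with weights in $[1/2,2]$, the worst-case rate over all initial states and errors is $2^{\Theta(N)}/\rho$. A rule can thus synchronize a network exponentially and be free of Zeno behaviour while demanding exponentially many messages. The best base of the exponential and the rate from random initial states remain open.
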